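\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{st}{Statement}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sg}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Characterization of the Gaussian Law by Volumes of Weighted Simplices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X_0,\ldots,X_l$ be i.i.d.\ random vectors in $\R^d$ whose law is not concentrated on a linear subspace of dimension less than $l$. For standard Gaussian vectors, Moseeva showed that the volume of $\conv(\sg_0X_0,\ldots,\sg_lX_l)$ is distributed as $|\sg_0\cdots\sg_l|(\sg_0^{-2}+\dots+\sg_l^{-2})^{1/2}$ times the volume of $\conv(0,X_1,\ldots,X_l)$. We prove that for $2\leqslant l\leqslant d$ this identity holds for all nonzero real weights if and only if the vectors are centered Gaussian. No moments, density or rotation invariance are assumed. For $l=1$ the characterization fails in every dimension $d\geqslant2$.
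\end{abstract}

\maketitle

\section{Introduction and main results}

Let $X_0,X_1$ be independent copies of a centered Gaussian random variable. The segment with endpoints $\sg_0X_0$ and $\sg_1X_1$ has length
\begin{align}\label{segment}
|\sg_0X_0-\sg_1X_1|\eqd\sqrt{\sg_0^2+\sg_1^2}\,|X_1|,
\end{align}
and by P\'olya's theorem~\cite{Polya} no other symmetric law on the line has this property.

Identity~\eqref{segment} extends from segments to simplices. From now on, $X_0,\ldots,X_l$ are independent copies of a random vector $X$ in $\R^d$, where $l\leqslant d$. We write $|\conv(\cdot)|$ for the $l$-dimensional volume and put
\begin{align*}
\varkappa(\sg)=|\sg_0\cdots\sg_l|\sqrt{\frac1{\sg_0^2}+\dots+\frac1{\sg_l^2}}.
\end{align*}
For standard Gaussian $X$, Miles~\cite{Miles} found the distribution of $|\conv(X_0,\ldots,X_l)|$; see also~\cite{GKT}. Randon-Furling and Zaporozhets~\cite[Theorem~6.1]{RFZ} attached weights to the vertices and computed the moments of the volume. Moseeva~\cite{Moseeva} then proved that the weighted volume is distributed as $\varkappa(\sg)\chi_{d-l+1}\cdots\chi_d/l!$, with independent chi-distributed factors. Equivalently,
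\begin{align}\label{main}
|\conv(\sg_0X_0,\ldots,\sg_lX_l)|\eqd\varkappa(\sg)\,|\conv(0,X_1,\ldots,X_l)|.
\end{align}
In this form the identity makes no reference to the Gaussian law. Does any other law satisfy it?

The closest earlier characterizations that we know concern linear forms. Letac~\cite{Letac} proved that three or more independent, almost surely nonzero blocks are Gaussian if the vector they form has a uniformly distributed direction. Braverman~\cite{Br85,Br93} proved that i.i.d.\ real variables are Gaussian if, for one $p>0$ that is not an even integer, $\E|a_0X_0+a_1X_1+a_2X_2|^p$ is proportional to $(a_0^2+a_1^2+a_2^2)^{p/2}$. See~\cite[Chapter~4]{Bryc} for related results. In~\eqref{main}, by contrast, we observe only a single scalar, which is homogeneous of degree $l$ in the vertices.

Call $X$ \emph{$l$-nondegenerate} if its law is not concentrated on a linear subspace of dimension less than $l$. If this fails, both sides of~\eqref{main} vanish. Gaussian vectors below may have any covariance matrix.

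\begin{thm}\label{res1}
\textup{(a)} Let $2\leqslant l\leqslant d$ and let $X$ be $l$-nondegenerate. Then~\eqref{main} holds for all $\sg_0,\ldots,\sg_l\in\R\setminus\{0\}$ if and only if $X$ is centered Gaussian.

\textup{(b)} Let $l=1$ and $d\geqslant2$. There is a non-Gaussian $X$ with a smooth, even, positive density for which~\eqref{main} holds for all $\sg_0,\sg_1\in\R\setminus\{0\}$.
\end{thm}

Thus, in the plane, the identity for areas of weighted triangles characterizes the centered Gaussian laws, while the identity for lengths of weighted segments does not. If $X\eqd-X$, the signs of the weights play no role, so positive weights suffice in all our theorems. Identical distribution cannot be dropped when $l<d$, since deterministic orthonormal vectors $X_0,\ldots,X_l$ satisfy~\eqref{main}.

For simplices of positive codimension, one moment of the volume is enough.

\begin{thm}\label{res2}
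Let $2\leqslant l<d$. Suppose that for some finite constant $K$ and all $\sg_0,\ldots,\sg_l\in\R\setminus\{0\}$,
\begin{align*}
\E\,|\conv(\sg_0X_0,\ldots,\sg_lX_l)|^{-1}=K/\varkappa(\sg).
\end{align*}
Then $X$ is centered Gaussian.
\end{thm}

One may also replace $\varkappa(\sg)$ by an unknown factor. For $l=1$, every rotation invariant stable law then becomes a solution. The non-Gaussian ones have no rotation invariant counterpart for $l\geqslant2$.

\begin{thm}\label{res3}
Let $2\leqslant l\leqslant d$. Let $X$ be $l$-nondegenerate, and either rotation invariant or centered with finite second moment. Suppose that for all $\sg_0,\ldots,\sg_l\in\R\setminus\{0\}$, identity~\eqref{main} holds with some nonnegative number, depending on $\sg$, in place of $\varkappa(\sg)$. Then $X$ is centered Gaussian.
\end{thm}

Some extra assumption on $X$ is needed here. For $l=d=2$ and $X=(1,S)$ with $S$ symmetric stable, every signed area in~\eqref{main} is a linear form in independent copies of $S$. So the weights only change the scale.

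The proof of Theorem~\ref{res1}(a) starts with a projection onto $l$ dimensions, a device used in~\cite{Moseeva} for the direct result. It shows that the law of $(\ip\xi{X_0},\ldots,\ip\xi{X_l})$, integrated over $\xi$ against an infinite measure, is rotation invariant. We then prove that this mixture is locally finite, and that it forces almost every $\ip\xi X$ to be Gaussian. The last step is related to Kingman's proof~\cite{Kingman} of Schoenberg's theorem on spherically symmetric sequences. That argument expands a square and needs four variables. A triangle supplies only three, so we use positivity and the Paley--Wiener theorem instead.

Section~\ref{facts} contains this analytic step and other preliminaries. The three theorems are proved in Sections~\ref{prf1}, \ref{prf2} and~\ref{prf3}.

\section{Auxiliary results}\label{facts}

We use two classical statements; see \cite[Theorem~19.3]{Rudin} and~\cite{Finner}.

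\begin{st}[Paley--Wiener theorem]\label{PW}
Let $F$ be entire, with $|F(z)|\leqslant Ce^{\tau|z|}$ on $\mathbb C$ and $F|_\R\in L^2(\R)$. Then the Fourier transform of $F|_\R$ vanishes almost everywhere outside $[-\tau,\tau]$.
\end{st}

\begin{st}[Loomis--Whitney inequality for product measures]\label{LW}
For $i=0,\ldots,l$, let the event $E_i$ be determined by $(X_j)_{j\ne i}$. Then $\Prob[E_0\cap\dots\cap E_l]\leqslant\prod_{i=0}^l\Prob[E_i]^{1/l}$.
\end{st}

Denote by $\mu$ the law of $X$ and by $\phi$ its characteristic function. Let $e_0,\ldots,e_l$ be the standard basis of $\R^{l+1}$, and let $\mathbf X$ be the matrix with columns $X_0,\ldots,X_l$. For $a\in\R^{l+1}$ put
\begin{align*}
\omega(a)=\sum_{i=0}^l(-1)^ia_i\bigwedge_{j\ne i}X_j,\qquad V(a)=|\omega(a)|,\qquad V_0=V(e_0)=l!\,|\conv(0,X_1,\ldots,X_l)|.
\end{align*}
Expanding $\bigwedge_{i=1}^l(\sg_iX_i-\sg_0X_0)$ gives
\begin{align}\label{vol}
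l!\,|\conv(\sg_0X_0,\ldots,\sg_lX_l)|=|\sg_0\cdots\sg_l|\,V(\sg_0^{-1},\ldots,\sg_l^{-1}).
\end{align}
Hence~\eqref{main} says that $V(a)\eqd|a|V_0$. Let $a\neq 0$ and let $v_1,\ldots,v_l$ be an orthonormal basis of $a^\perp$. The contraction of $e_0\wedge\dots\wedge e_l$ with $a$ is $\pm|a|\,v_1\wedge\dots\wedge v_l$, so
\begin{align}\label{simple}
\omega(a)=\pm|a|\,\mathbf Xv_1\wedge\dots\wedge\mathbf Xv_l.
\end{align}

\begin{lemma}\label{nondeg}
Let $X$ be $l$-nondegenerate. Suppose that $V(a)\eqd c(a)V_0$, with $c(a)\geqslant0$, whenever all coordinates of $a$ are nonzero. Then the same holds for all $a\in\R^{l+1}$ with a continuous function $c$, and $V_0>0$ almost surely.
\end{lemma}

\begin{proof}
Since $\Prob[V_0>0]>0$, the map sending $c$ to the law of $cV_0$ is a homeomorphism of $[0,\infty)$ onto a weakly closed set of laws. The first claim follows because $V(a)$ is continuous in $a$.

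If $\operatorname{rank}\mathbf X\geqslant l$, the linear map $\omega$ is nonzero, and otherwise it is zero. By Fubini's theorem, for almost every $a$,
\begin{align*}
\Prob[V(a)=0]=\Prob[\operatorname{rank}\mathbf X<l]<1.
\end{align*}
For such $a$ we have $c(a)>0$, so this probability also equals $\Prob[V_0=0]$. Therefore
\begin{align}\label{null}
\Prob[V_0=0,\ \operatorname{rank}\mathbf X\geqslant l]=0.
\end{align}
Suppose that $\Prob[V_0=0]>0$. Then $\mu$ charges a linear subspace of dimension $n\leqslant l-1$. Choose one with $n$ minimal. With positive probability, $X_1,\ldots,X_{n+1}$ lie in this subspace and span it, and each of the remaining $l-n$ vectors in turn raises the rank by one. This contradicts~\eqref{null}.
\end{proof}

Consider the measure
\begin{align*}
m(\dd\xi)=|\xi|^{l-d}\,\dd\xi
\end{align*}
on $\R^d$. It is homogeneous of degree $l$.

\begin{lemma}\label{three}
Suppose that $\phi\in L^2(m)$ and that, for some constant $K$, all real $a,b\ne0$ and all $c\in\R$,
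\begin{align}\label{triple}
\int\phi(a\xi)\phi(b\xi)\phi(c\xi)\,m(\dd\xi)=K(a^2+b^2+c^2)^{-l/2}.
\end{align}
Then $X$ is centered Gaussian.
\end{lemma}

\begin{proof}
Taking $(a,b,c)=(1,\pm1,0)$ gives $K>0$ and $\int|\phi|^2\dd m=\int\phi^2\dd m$. Hence $\phi$ is real.

Let $\rho(\dd s)=Ks^{l/2-1}\dd s/\Gamma(l/2)$ on $(0,\infty)$, so that $\int e^{-zs}\rho(\dd s)=Kz^{-l/2}$. For $z>0$ put $f_z(s)=e^{-zs}$ and $g_z(\xi)=\phi(\sqrt z\,\xi)$. By uniqueness of Laplace transforms, the functions $f_z$ span a dense subspace of the real space $L^2(\rho)$. By~\eqref{triple} with $c=0$, there is a linear isometry $U:L^2(\rho)\to L^2(m)$ with $Uf_z=g_z$. Moreover,
\begin{align}\label{compress}
\int\phi(c\xi)\,(Uh)(\xi)^2\,m(\dd\xi)=\int e^{-c^2s}h(s)^2\rho(\dd s),\qquad c\in\R,\quad h\in L^2(\rho).
\end{align}
Indeed, \eqref{triple} gives this on the span of the $f_z$, and both sides are continuous in $h$.

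Put $u_t=U\mathbf 1_{(0,t]}$ for $t>0$. The map $t\mapsto u_t$ is continuous in $L^2(m)$, so we may take $u_t(\xi)$ jointly measurable. Since $\|u_t\|^2=\rho((0,t])$ grows polynomially, for almost every $\xi$ the function $t\mapsto e^{-zt}u_t(\xi)$ lies in $L^2(0,\infty)$ for all $z>0$. Applying $U$ to $f_z=z\int_0^\infty e^{-zt}\mathbf 1_{(0,t]}\,\dd t$, we get for almost every $\xi$
\begin{align}\label{laplace}
g_z(\xi)=z\int_0^\infty e^{-zt}u_t(\xi)\,\dd t.
\end{align}
This holds first for rational $z>0$, and then for all $z>0$ by continuity. We will show that $t\mapsto u_t(\xi)$ jumps from $0$ to $1$ at the point
\begin{align*}
q(\xi)=\inf\Big\{\tau>0:\ \E\exp\frac{\ip\xi X^2}{4\tau}<\infty\Big\}\in[0,\infty].
\end{align*}

Take $h=\mathbf 1_{(0,t]}$ in~\eqref{compress}. By uniqueness of Fourier transforms, the finite measure
\begin{align*}
B\mapsto\int\Prob[\ip\xi X\in B]\,u_t(\xi)^2\,m(\dd\xi)
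\end{align*}
on $\R$ is the mixture $\int_0^tN(0,2s)\,\rho(\dd s)$ of normal laws. So for $\tau>t$,
\begin{align*}
\int\E\exp\frac{\ip\xi X^2}{4\tau}\;u_t(\xi)^2\,m(\dd\xi)=\int_0^t(1-s/\tau)^{-1/2}\rho(\dd s)<\infty.
\end{align*}
Thus $q\leqslant t$ almost everywhere on $\{u_t\ne0\}$. By Fubini's theorem, for almost every $\xi$,
\begin{align}\label{below}
u_t(\xi)=0\quad\text{for almost all }t<q(\xi).
\end{align}

Fix $\xi$ outside the exceptional null sets. Since $g_z(\xi)\to1$ as $z\to0$, \eqref{laplace} and~\eqref{below} imply $q(\xi)<\infty$. We have $|z|^{1/2}|x|\leqslant\tau|z|+x^2/(4\tau)$. Therefore $g_z(\xi)=\E\cos(\sqrt z\,\ip\xi X)$ extends to an entire function of $z$, bounded by $C_\tau e^{\tau|z|}$ for every $\tau>q(\xi)$. The same is true of $(g_z(\xi)-1)/z$, and~\eqref{laplace} extends analytically to $\operatorname{Re}z>0$. In particular,
\begin{align*}
\frac{g_{1+\mathrm iy}(\xi)-1}{1+\mathrm iy}=\int_0^\infty e^{-\mathrm iyt}\,e^{-t}\big(u_t(\xi)-1\big)\,\dd t,\qquad y\in\R.
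\end{align*}
The right-hand side is the Fourier transform of a function in $L^2$. By Statement~\ref{PW}, $u_t(\xi)=1$ for almost all $t>q(\xi)$. Together with~\eqref{laplace} and~\eqref{below}, this gives $\phi(\sqrt z\,\xi)=e^{-q(\xi)z}$ for $z>0$.

Thus $\ip\xi X$ is centered Gaussian for almost every $\xi$. By taking weak limits, this holds for every $\xi$.
\end{proof}

Define a measure $\nu$ on $\R^{l+1}$, not necessarily locally finite, by
\begin{align*}
\int F\,\dd\nu=\int\E F(\mathbf X^{\mathrm T}\xi)\,m(\dd\xi),\qquad F\geqslant0.
\end{align*}
Fix a smooth even probability density $\psi$, supported in $[-1,1]$, whose characteristic function $k$ is nonnegative. The convolution square of a suitable even bump function will do. For $t\in\R$ and $\eps>0$ put
\begin{align}\label{w}
w_{t,\eps}(\xi)=\E\big[e^{\mathrm it\ip\xi X}k(\eps\ip\xi X)\big]=\int\phi\big((t+\eps b)\xi\big)\psi(b)\,\dd b.
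\end{align}

\begin{lemma}\label{criterion}
Let $l\geqslant2$. If $\nu(\dd y)=K|y|^{-1}\dd y$ with $K<\infty$, then $X$ is centered Gaussian.
\end{lemma}

\begin{proof}
The Fourier transform of $|y|^{-1}$ on $\R^{l+1}$ is a positive multiple of $|a|^{-l}$. Integrating the Schwartz function $\prod_je^{\mathrm ia_jy_j}k(\eps y_j)$ against $\nu$, we obtain
\begin{align}\label{moll}
\int\prod_{j=0}^lw_{a_j,\eps}\,\dd m=K'\int_{\R^{l+1}}|a+\eps b|^{-l}\prod_{j=0}^l\psi(b_j)\,\dd b
\end{align}
with a finite constant $K'$. For $a\ne0$, the right-hand side tends to $K'|a|^{-l}$ as $\eps\to0$.

For $a=(1,-1,0,\ldots,0)$, the integrand on the left is $|w_{1,\eps}|^2w_{0,\eps}^{l-1}$. It is nonnegative and tends pointwise to $|\phi|^2$, so $\phi\in L^2(m)$ by Fatou's lemma.

Dilations act continuously on $L^2(m)$. Hence $w_{t,\eps}\to\phi(t\,\cdot)$ in $L^2(m)$ for $t\ne0$. For every $t$, the convergence is also pointwise and bounded by $1$. So we may pass to the limit in~\eqref{moll} whenever $a_0,a_1\ne0$. Setting $a_j=0$ for $j\geqslant3$ gives~\eqref{triple}, and Lemma~\ref{three} applies.
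\end{proof}

\section{Proof of Theorem \ref{res1}}\label{prf1}

We begin with part~(a). If $X$ is centered Gaussian, the vectors $\mathbf Xv_1,\ldots,\mathbf Xv_l$ in~\eqref{simple} are independent copies of $X$. Hence $V(a)\eqd|a|V_0$, which is~\eqref{main}.

Conversely, assume~\eqref{main}. Replacing $\R^d$ by a subspace, we may assume that the support of $\mu$ spans $\R^d$; we still have $d\geqslant l$. By Lemma~\ref{nondeg}, $V(a)\eqd|a|V_0$ for all $a$, and $V_0>0$ almost surely. Below, $C$ denotes positive finite constants depending only on $\mu$, $d$, $l$ and $\psi$.

Let $\mathbf Q$ be a uniformly distributed $l\times d$ matrix with orthonormal rows, independent of $\mathbf X$. In polar coordinates one sees that
\begin{align}\label{mQ}
\int F\,\dd m=C\,\E\int_{\R^l}F(\mathbf Q^{\mathrm T}\eta)\,\dd\eta,\qquad F\geqslant0.
\end{align}
Put
\begin{align*}
Y_i=\mathbf QX_i,\qquad D_i=(-1)^i\det\,(Y_j)_{j\ne i},\qquad D=(D_0,\ldots,D_l),\qquad R=|D|.
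\end{align*}
On any fixed $l$-dimensional subspace, $\mathbf Q$ multiplies volumes by a random factor $\theta>0$ whose law does not depend on the subspace. By~\eqref{simple},
\begin{align*}
|\ip aD|\eqd\theta V(a)\eqd|a|\,\theta V_0,
\end{align*}
where $\theta$ is independent of $\mathbf X$. Thus $D_0\neq0$ almost surely, and $D$ multiplied by an independent fair sign is rotation invariant. Consequently, the line through $D$ is uniformly distributed and independent of $R$.

By the Cauchy--Binet formula, the map $\eta\mapsto\mathbf X^{\mathrm T}\mathbf Q^{\mathrm T}\eta$ from $\R^l$ onto $D^\perp$ has Jacobian $R$. Denote by $\lambda_{D^\perp}$ the Lebesgue measure on $D^\perp$. Then~\eqref{mQ} gives, for $F\geqslant0$,
\begin{align}\label{nu}
\int F\,\dd\nu=C\,\E\Big[R^{-1}\int_{D^\perp}F\,\dd\lambda_{D^\perp}\Big]=C\,\E[R^{-1}]\int_{\R^{l+1}}F(y)\frac{\dd y}{|y|}.
\end{align}
By Lemma~\ref{criterion}, it remains to prove that $\E R^{-1}<\infty$. This will follow from the next estimate.

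\begin{lemma}\label{integrable}
Under the above assumptions, $\phi\in L^{l+1}(m)$.
\end{lemma}

\begin{proof}
By Cramer's rule, $Y_0=\sum_{i=1}^lZ_iY_i$ with $Z_i=-D_i/D_0$. Since the line through $D$ is uniform, $Z=(Z_1,\ldots,Z_l)$ has the standard multivariate Cauchy density, which is bounded. We first deduce that for $t>0$ and $0<r\leqslant1$,
\begin{align}\label{small}
\Prob[|X|\leqslant t]\leqslant Ct^l,\qquad\Prob\big[|Y_0-Y_1|\leqslant t,\ |Y_1|\geqslant r\big]\leqslant Ct^l/r.
\end{align}

Write $s(\cdot)$ for the least singular value of the matrix with the given columns. For some $\delta>0$, the event $s(Y_1,\ldots,Y_l)>\delta$ has positive probability. It is independent of the event $|X_0|\leqslant t$, and together they imply $|Z|\leqslant t/\delta$. This proves the first bound.

For the second, let $Q$ be a fixed $l\times d$ matrix with orthonormal rows and $v\in\R^l$ a unit vector. The function
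\begin{align*}
p_\delta(Q,v)=\Prob[s(v,QX_2,\ldots,QX_l)>\delta]
\end{align*}
is lower semicontinuous in $(Q,v)$. At each point it is positive for small $\delta$, because the support of $QX$ spans $\R^l$. The open sets $\{p_\delta>\delta\}$ increase as $\delta\downarrow0$ and cover the compact set of all pairs $(Q,v)$. So we can fix $\delta>0$ with $p_\delta>\delta$ everywhere.

Now condition on $\mathbf Q,X_0,X_1$, and suppose that $|Y_0-Y_1|\leqslant t$ and $|Y_1|\geqslant r$. With conditional probability at least $\delta$, we have $s(Y_1/|Y_1|,Y_2,\ldots,Y_l)>\delta$. In that case, the relation
\begin{align*}
Y_0-Y_1=(Z_1-1)Y_1+Z_2Y_2+\dots+Z_lY_l
\end{align*}
gives $|Z_1-1|\leqslant t/(\delta r)$ and $|Z_i|\leqslant t/\delta$ for $i\geqslant2$. This box has volume $Ct^l/r$, which proves the second bound.

Let $\mu_0$ be the restriction of $\mu$ to $\{|x|>1\}$. For $j\geqslant1$, let $\mu_j$ be its restriction to $\{2^{-j}<|x|\leqslant2^{1-j}\}$. Denote their Fourier transforms by $\phi_j$. By~\eqref{small}, $\phi=\sum_j\phi_j$ and $\sup|\phi_j|\leqslant C2^{-jl}$. We claim that
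\begin{align}\label{L2}
\int|\phi_j|^2\,\dd m\leqslant C2^j.
\end{align}

Partition $\R^d\setminus\{0\}$ into finitely many Borel cones, each having a unit vector $v$ such that $|x/|x|-v|\leqslant1/4$ on the cone. It suffices to prove~\eqref{L2} for the Fourier transform $\tilde\phi$ of the restriction $\tilde\mu$ of $\mu_j$ to one cone. Put $\Psi_t(y)=t^{-l}\prod_{i=1}^l\psi(y_i/t)$. Fourier inversion gives
\begin{align*}
\frac1{(2\pi)^l}\int_{\R^l}|\tilde\phi(\mathbf Q^{\mathrm T}\eta)|^2\prod_{i=1}^lk(t\eta_i)\,\dd\eta=\iint\Psi_t(\mathbf Qx_0-\mathbf Qx_1)\,\tilde\mu(\dd x_0)\,\tilde\mu(\dd x_1).
\end{align*}
On the event $E=\{|\mathbf Qv|\geqslant1/2\}$, we have $|\mathbf Qx|\geqslant2^{-j-2}$ for $\tilde\mu$-almost all $x$. By~\eqref{small}, the expectation of the right-hand side over $E$ is at most $C2^j$, uniformly in $t$. Letting $t\to0$ and using Fatou's lemma, we get
\begin{align}\label{withE}
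\int_{\R^l}\E\big[\mathbf 1_E\,|\tilde\phi(\mathbf Q^{\mathrm T}\eta)|^2\big]\,\dd\eta\leqslant C2^j.
\end{align}

To remove $\mathbf 1_E$, fix $\eta\ne0$ and condition on $\mathbf Q^{\mathrm T}\eta=\xi$. The row space of $\mathbf Q$ is then spanned by $\xi$ and a uniformly distributed $(l-1)$-dimensional subspace $L$ of $\xi^\perp$. Write $v=\alpha\xi/|\xi|+\beta v'$ with a unit vector $v'\perp\xi$, and let $P_L$ be the orthogonal projection onto $L$. Then
\begin{align*}
|\mathbf Qv|^2=\alpha^2+\beta^2|P_Lv'|^2\geqslant|P_Lv'|^2.
\end{align*}
Since $l\geqslant2$, the conditional probability of $E$ is bounded below by a positive constant depending only on $d$ and $l$. Hence~\eqref{withE} and~\eqref{mQ} imply~\eqref{L2}.

Finally,
\begin{align*}
\int|\phi_j|^{l+1}\dd m\leqslant C\,2^j\,2^{-jl(l-1)}\leqslant C2^{-j}.
\end{align*}
So the norms of the $\phi_j$ in $L^{l+1}(m)$ are summable.
\end{proof}

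Take $F(y)=\prod_jk(y_j)$ in~\eqref{nu}. The left-hand side becomes $\int w_{0,1}^{l+1}\,\dd m$. By~\eqref{w}, Minkowski's inequality and the homogeneity of $m$,
\begin{align*}
\|w_{0,1}\|_{L^{l+1}(m)}\leqslant\|\phi\|_{L^{l+1}(m)}\int|b|^{-l/(l+1)}\psi(b)\,\dd b<\infty.
\end{align*}
Hence $\E R^{-1}<\infty$, and part~(a) is proved.

\medskip

We turn to part~(b). Let $H(\xi)=h\xi_1\xi_2$, where $h>0$ is chosen so that $H^2$ has mean $1$ on the unit sphere. For $p\in(0,1)$ and a unit vector $v$, put
\begin{align*}
W(v)=p+\sqrt{p(1-p)}\,H(v).
\end{align*}
The spherical means of $W$ and $W^2$ both equal $p$. So $W(1-W)$ has mean $0$, and $(1-W)^2$ has mean $1-p$. For $\xi=rv$ with $r\geqslant0$, define
\begin{align*}
\phi(\xi)&=W(v)e^{-r^2}+(1-W(v))e^{-2r^2}\\
&=pe^{-|\xi|^2}+(1-p)e^{-2|\xi|^2}+\sqrt{p(1-p)}\,H(\xi)\int_1^2e^{-t|\xi|^2}\dd t.
\end{align*}
Put $\gamma_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/(4t)}$. Then $\phi$ is the Fourier transform of the even Schwartz function
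\begin{align*}
f(x)=p\gamma_1(x)+(1-p)\gamma_2(x)-\sqrt{p(1-p)}\,H(x)\int_1^2\frac{\gamma_t(x)}{4t^2}\,\dd t.
\end{align*}
The absolute value of the last term is at most
\begin{align*}
\sqrt p\,h\,(4\pi)^{-d/2}\int_1^2\frac{|x|^2}{4t^2}e^{-|x|^2/(4t)}\dd t\leqslant\sqrt p\,h\,2^{d/2}\gamma_2(x).
\end{align*}
So $f>0$ for small $p$. Since $\phi(0)=1$, the function $f$ is a probability density. Let $X$ have this density. It is not Gaussian, because its first coordinate has characteristic function $pe^{-t^2}+(1-p)e^{-2t^2}$.

The mean of $\phi(\sg_0\xi)\phi(-\sg_1\xi)$ over the sphere $|\xi|=r$ is
\begin{align*}
pe^{-(\sg_0^2+\sg_1^2)r^2}+(1-p)e^{-2(\sg_0^2+\sg_1^2)r^2}.
\end{align*}
This is also the mean of $\phi(\sqrt{\sg_0^2+\sg_1^2}\,\xi)$. Therefore $\sg_0X_0-\sg_1X_1$ and $\sqrt{\sg_0^2+\sg_1^2}\,X_1$ have the same law after an independent uniform rotation. In particular their lengths have the same law, which is~\eqref{main} for $l=1$. \qed

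\section{Proof of Theorem \ref{res2}}\label{prf2}

By~\eqref{vol}, $\E V(a)^{-1}=K/(l!\,|a|)$ whenever all coordinates of $a$ are nonzero. Hence $V(a)^{-1}$ is almost surely integrable over the unit sphere. If $\operatorname{rank}\mathbf X\leqslant l$, then $V(a)$ is the absolute value of a linear form in $a$, and its reciprocal is not integrable there. So $\mathbf X$ has rank $l+1$ almost surely. With $\mathbf G=\mathbf X^{\mathrm T}\mathbf X$, the cofactor formula for the inverse gives
\begin{align*}
V(a)^2=\det\mathbf G\cdot\ip{\mathbf G^{-1}a}{a}.
\end{align*}

Integrating out $d-l-1$ coordinates shows that the orthogonal projection of $m$ onto the column space of $\mathbf X$ has density $C|\xi|^{-1}$. Here $C$ is finite and depends only on $d$ and $l$. On this space, the map $y=\mathbf X^{\mathrm T}\xi$ has Jacobian $\sqrt{\det\mathbf G}$, and $|\xi|^2=\ip{\mathbf G^{-1}y}{y}$. So the image of $m$ under $\mathbf X^{\mathrm T}$ has density $C/V(y)$. Taking expectations, we obtain
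\begin{align*}
\nu(\dd y)=C\,\E[V(y)^{-1}]\,\dd y=\frac{CK}{l!}\,\frac{\dd y}{|y|},
\end{align*}
and Lemma~\ref{criterion} applies. \qed

\section{Proof of Theorem \ref{res3}}\label{prf3}

By~\eqref{vol} and Lemma~\ref{nondeg}, $V(a)\eqd c(a)V_0$ for all $a$, the function $c$ is continuous, and $V_0>0$ almost surely.

Suppose first that $X$ is centered with finite second moment. For $i\ne i'$, the scalar product of $\bigwedge_{j\ne i}X_j$ and $\bigwedge_{j\ne i'}X_j$ is linear in $X_i$, so it has mean zero. Thus $\E V(a)^2=|a|^2\,\E V_0^2$. Hence $c(a)=|a|$, and Theorem~\ref{res1}(a) applies.

Now let $X$ be rotation invariant. We will need to cancel independent factors from distributional identities, and the following lemma makes this possible.

\begin{lemma}\label{negative}
Under the above assumptions, $\E V_0^{-s}<\infty$ for all sufficiently small $s>0$.
\end{lemma}

\begin{proof}
Put $F(t)=\Prob[V_0\leqslant t]$, $M=\max_iV(e_i)$, $c_*=\max_{|a|=1}c(a)$ and $\gamma=1+1/l$. The largest eigenvalue of the nonnegative quadratic form $V(a)^2$ is at least $M^2$. So $V(a)\geqslant M|\ip av|$ for some unit vector $v$ depending on $\mathbf X$. Let $a$ be uniform on the unit sphere and independent of $\mathbf X$. By Statement~\ref{LW},
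\begin{align}\label{rec}
F(t^\gamma)\leqslant\Prob[V(a)\leqslant c_*t^\gamma]\leqslant\Prob[M\leqslant t]+\Prob\big[|\ip av|\leqslant c_*t^{1/l}\big]\leqslant F(t)^\gamma+Ct^{1/l}.
\end{align}
Let $\delta=2^{-l}$, so that $\delta^\gamma=\delta/2$. Choose $t_0\in(0,1)$ with $F(t_0)\leqslant\delta/2$ and $Ct_0^{1/(2l)}\leqslant\delta/2$. Then choose $\eta>0$ with $\eta\gamma\leqslant1/(2l)$ and $t_0^\eta\geqslant1/2$. The inequality $F(t)\leqslant\delta t^\eta$ holds at $t_0$. By~\eqref{rec}, it passes from any $t\leqslant t_0$ to $t^\gamma$. By monotonicity, $F(t)\leqslant t^{\eta/\gamma}$ for all $t\leqslant t_0$, which proves the lemma.
\end{proof}

Suppose that $ST\eqd S'T$, where all factors are positive and $T$ is independent of $S$ and $S'$. Suppose also that $\E(ST)^{-s}<\infty$ for all small $s>0$. Then $\E S^{-s}=\E(S')^{-s}<\infty$ on an interval, so $S\eqd S'$ by uniqueness of Mellin transforms. By Lemma~\ref{negative}, this justifies both cancellations below.

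Let $T=|v\wedge X_2\wedge\dots\wedge X_l|$ for a fixed unit vector $v\in\R^d$. For a nonzero $a=(a_0,a_1,0,\ldots,0)$, rotation invariance gives
\begin{align*}
|a_0X_1-a_1X_0|\,T\eqd V(a)\eqd c(a)V_0\eqd c(a)|X_1|\,T.
\end{align*}
All factors are almost surely positive, since $V_0>0$ and $d\geqslant2$. Cancelling $T$ and using rotation invariance again, we get $a_0X_1-a_1X_0\eqd c(a)X_1$. Hence $X$ is a rotation invariant stable vector, of some index $2\beta\in(0,2]$. We must exclude $\beta<1$.

Suppose that $\beta<1$. By the sub-Gaussian representation of such laws~\cite[Section~2.5]{ST}, after rescaling we may write $X_i=\sqrt{A_i}\,G_i$. Here all variables are independent, the $G_i$ are standard Gaussian vectors, and $A_i>0$ satisfies $\E e^{-\lambda A_i}=e^{-\lambda^\beta}$. Recall that $\E A_i^{\beta/2}<\infty$ and $\E A_i^\beta=\infty$. Moseeva's identity~\eqref{main}, applied conditionally on the $A_i$, gives
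\begin{align*}
V(a)^2\eqd|G_1\wedge\dots\wedge G_l|^2\sum_{i=0}^la_i^2\prod_{j\ne i}A_j.
\end{align*}
Fix $x,y\geqslant0$, not both zero, and take $a=(1,\sqrt{\eps x},\sqrt{\eps y},0,\ldots,0)$. Put $B=A_1A_2$ and $r_\eps=c(a)^2$, so that $r_\eps\to1$ as $\eps\to0$. Cancelling the factor $|G_1\wedge\dots\wedge G_l|^2\prod_{j\geqslant3}A_j$ yields
\begin{align*}
B+\eps A_0(xA_2+yA_1)\eqd r_\eps B.
\end{align*}
Taking Laplace transforms and integrating out $A_0$, we find that for $\lambda>0$,
\begin{align*}
\E\Big[e^{-\lambda B}\Big(1-e^{-(\lambda\eps)^\beta(xA_2+yA_1)^\beta}\Big)\Big]=\E\big[e^{-\lambda B}-e^{-\lambda r_\eps B}\big].
\end{align*}
Divide by $\eps^\beta$ and let $\eps\to0$. Dominated convergence applies on the left, because
\begin{align*}
\E\big[e^{-\lambda B}A_1^\beta\big]=\E\big[A_1^\beta e^{-\lambda^\beta A_1^\beta}\big]<\infty,
\end{align*}
and likewise for $A_2$. It follows that $\Lambda(x,y)=\lim_{\eps\to0}(r_\eps-1)/\eps^\beta$ exists and satisfies
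\begin{align*}
\lambda^\beta\,\E\big[e^{-\lambda B}(xA_2+yA_1)^\beta\big]=\Lambda(x,y)\,\lambda\,\E\big[Be^{-\lambda B}\big].
\end{align*}
Therefore the ratio
\begin{align*}
\frac{\E[e^{-\lambda B}(A_1+A_2)^\beta]}{\E[e^{-\lambda B}(A_1^\beta+A_2^\beta)]}=\frac{\Lambda(1,1)}{\Lambda(1,0)+\Lambda(0,1)}
\end{align*}
does not depend on $\lambda$. It is strictly less than $1$, since
\begin{align*}
0<A_1^\beta+A_2^\beta-(A_1+A_2)^\beta\leqslant\min(A_1,A_2)^\beta\leqslant B^{\beta/2}.
\end{align*}
The same bounds show that the numerator and denominator on the left differ by at most $\E B^{\beta/2}<\infty$. As $\lambda\to0$, the denominator tends to infinity, so the ratio tends to $1$. This contradiction shows that $\beta=1$, that is, $X$ is centered Gaussian. \qed

\end{document}
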